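# A Logarithmic Law for the Relevance of the Multi-View Consensus Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consensus form of the multi-view information bottleneck requires the encoders of all views to induce the same channel from the target. We ask how much relevance survives this constraint when every view is accurate. Let the target be uniform on $K$ classes, let view $i$ identify each class with precision and recall at least $1-\delta_i>1/2$, and suppose $\Delta=\sum_i\delta_i<1$. As $K$ grows, the worst-case fraction of the target entropy retained by the best consensus lies between $(1-\max_i\delta_i)\rho$ and $\rho$, where $\rho=1/(1+\ln\frac1{1-\Delta})$. The law is therefore exact in the limit of many accurate views. With equal error bounds and only recall assumed, we also find the exact asymptotics as $\Delta\to1$ for every fixed number of views.

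## I. Introduction

The information bottleneck (IB) [1] compresses an observation while keeping what is relevant to a target. With several views, encoding the joint observation becomes exponentially expensive. Huang, El Gamal and El Gamal [2] avoid this cost by first extracting a consensus representation and then adding a complement for each view. They recommend this form when the views overlap substantially.

Overlap is greatest when each view almost determines the target. We ask: *how much relevance is the consensus then guaranteed to carry?*

The consensus constraint of [2] says that the representation is a common garbling of the views in the sense of Blackwell [3]. Its largest relevance is thus Kolchinsky's Blackwell redundancy [4]. This quantity is additive and discontinuous [5], has an IB relaxation [6], and was recently characterized for Gaussian sources [7]. For discrete sources it lies between a Gács–Körner type quantity and the relevance of the weakest view [4], [5]. The former vanishes whenever the views have full joint support, however accurate they are. The same constraint appears in multiclass fair post-processing, where [8] optimizes linear losses and evaluates them empirically. We know of no published guarantee of order $\ln K$ for arbitrary accurate views.

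We prove such a guarantee and determine its constant in the many-view limit. The construction saves on the cost of agreement by randomly merging classes, at a resolution chosen separately for each class. The converse uses views whose errors occur at many scales, so that no resolution does better than the others.

Several tools are borrowed. The construction uses the enumeration of Smirnov words [9], random coding in the manner of soft covering [10], and a region-growing argument as in [11]. The converse uses lossless expanders [12] through an $\ell_1$ estimate of the kind found in [13]. We prove the forms we need.

## II. Consensus Information Bottleneck

### A. Consensus Form

The target $Y$ is uniform on $[K]$, the views $X^{(1)},\dots,X^{(V)}$ are finite, and $V\ge2$. Information is measured in nats. A *consensus* is a family of encoders $p_i(z|x)$ and a channel $q$ satisfying

$$\sum_x P(X^{(i)}=x\mid Y=y)\,p_i(z|x)=q(z|y)\qquad\forall\, i,y,z.\tag{1}$$

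This is the constraint $A_ip_i=q$ of [2], under which that work minimizes

$$\bar{\mathcal L}=\sum_{i=1}^V\gamma_iI(Z;X^{(i)})-I(Z;Y),\qquad\gamma_i\ge0.\tag{2}$$

Let $I_c$ be the supremum of $I(Z;Y)$ subject to (1).

### B. Accurate Views

Fix $\delta_i\in(0,1/2)$, and put $\delta=\max_i\delta_i$ and $\Delta=\sum_i\delta_i$. Suppose view $i$ admits an estimate $\hat Y_i$ of $Y$. We consider two conditions, each required for every view $i$ and class $y$:

- **(R)** Recall: $P(\hat Y_i=y\mid Y=y)\ge1-\delta_i$.
- **(P)** Precision: $P(Y=y\mid\hat Y_i=y)\ge1-\delta_i$.

The guaranteed fraction of relevance is

$$\phi_{PR}=\liminf_{K\to\infty}\ \inf\frac{I_c}{\ln K},$$

where the infimum is over views satisfying (R) and (P). Define $\phi_R$ in the same way using (R) alone. Since (1) involves only the marginal channels, assuming conditional independence as in [2] changes neither quantity.

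## III. Main Results

Define

$$\rho(\Delta)=\frac{1}{1+\ln\frac1{1-\Delta}}\quad(\Delta<1),\qquad\rho(\Delta)=0\quad(\Delta\ge1).$$

**Theorem 1.** *For all $V$ and $\delta_1,\dots,\delta_V$,*

$$(1-\delta)\,\rho(\Delta)\le\phi_{PR}\le\rho(\Delta).$$

*In particular, $\phi_{PR}\to\rho(\Delta)$ as $\delta\to0$ with $\Delta$ fixed. Moreover, any views satisfying (R) and (P) have a consensus with at most $K$ symbols and*

$$I(Z;Y)\ge(1-\delta)\rho(\Delta)\ln K-O(\ln\ln K),$$

*where the implied constant depends only on the $\delta_i$.*

Without (P), the factor $1-\delta$ is necessary.

**Theorem 2.** *Let $\delta_i=\delta<1/V$ for all $i$, and write $\rho=\rho(\Delta)$. Then*

$$(1-\delta)\,\frac{\rho(1-\rho)}{1+\rho\ln(1/\rho)}\le\phi_R\le\frac{1-\delta}{1+\ln\frac{1-\delta}{1-\Delta}}.$$

*Hence, for each fixed $V$,*

$$\phi_R\sim\frac{1-1/V}{\ln\frac1{1-\Delta}}\qquad\text{as }\Delta\uparrow1.$$

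*Proof sketch.* Complete proofs are in the appendices.

Views can agree by imitating one another's errors. The imitations must be imitated in turn, which inflates the probability budget of a class by a factor of up to $M=1/(1-\Delta)$.

We imitate only errors of weight above a threshold $e^{-t}$. A random code averages out the remaining errors, and a small linear correction restores (1) exactly. If a class costs $a(t)\in[1,M]$ at level $t$, it yields relevance at least about $\int_0^ta$. For some $t\le\ln K$, the ratio of yield to cost is at least about $\ln K/(1+\ln M)$. A fixed-point argument lets every class use its own best level.

For the converse, the target is a string of blocks. An error erases a random prefix and moves every block along an expander. Expansion prevents different views from sharing their imitations. The block lengths are chosen so that all levels have the same ratio of yield to cost. ∎

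As a remark, the solver in [2] enforces (1) only up to a total variation tolerance. We prove both upper bounds for any tolerance tending to zero with $K$, averaged over $Y$.

The law also covers the trade-off parameters in (2).

**Corollary 1.** *Let $\Gamma=\sum_i\gamma_i\le1$. If $I_c$ is replaced by $-\inf\bar{\mathcal L}$ in the definition of $\phi_{PR}$, the resulting value lies between $(1-\delta-\Gamma)\rho(\Delta)$ and $(1-\Gamma)\rho(\Delta)$.*

## IV. Numerical Results

The table evaluates the large-$K$ bounds of Theorem 1 for $V=100$ equally accurate views.

| Accuracy of each view | $\Delta$ | Lower bound | Upper bound |
|---|---|---|---|
| 99.9% | 0.1 | 0.904 | 0.905 |
| 99.5% | 0.5 | 0.588 | 0.591 |
| 99.1% | 0.9 | 0.300 | 0.303 |
| 99.01% | 0.99 | 0.177 | 0.178 |
| 99.001% | 0.999 | 0.125 | 0.126 |
| 99% | 1 | 0 | 0 |

In every row, any two estimates agree with probability at least 98%. By Fano's inequality, a single view carries at least 99% of the entropy, and so can the first step of the incremental form of [2]. Strong pairwise overlap therefore does not ensure a relevant consensus. On the other hand, the guarantee decays very slowly: an eighth of the entropy is still assured at $\Delta=0.999$.

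## V. Conclusion

For many accurate views, the consensus step is guaranteed exactly the fraction $1/(1+\ln\frac1{1-\Delta})$ of the target entropy. The exact value for a fixed number of views remains open, and Theorem 1 determines it within the factor $1-\delta$. Non-uniform targets also remain open.

## Appendix A: Relevance Analysis

### A. Preliminaries

Assume $\Delta<1$ unless stated otherwise. For a nonnegative vector $u$, let $\langle u\rangle$ be its average and let $\operatorname{Ent}(u)=\langle u\ln(u/\langle u\rangle)\rangle$. This functional is homogeneous of degree one, and

$$0\le\operatorname{Ent}(u)\le\langle u\rangle\ln K,\qquad I(Z;Y)=\sum_z\operatorname{Ent}(q(z|\cdot)).\tag{3}$$

Put $\lambda_i=\delta_i/(1-\delta_i)$. Sums over $w$ range over *Smirnov words*: words on $[V]$, including the empty word, with no two adjacent letters equal. A subscript $w$ denotes the product along the word. Then

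$$\sum_w\lambda_w=\frac1{1-\Delta}.\tag{4}$$

Indeed, induction on the maximum length bounds the weight $x_i$ of words starting with $i$ by $\delta_i/(1-\Delta)$. The total $x$ is thus finite. It satisfies $x_i=\lambda_i(x-x_i)$, so $x_i=\delta_ix$ and $x=1+\Delta x$.

Let $W_i(y,x)=P(\hat Y_i=x\mid Y=y)$, let $D_i$ be its diagonal part, and set $N_i=W_iD_i^{-1}-I\ge0$. Under (R), the row sums of $N_i$ are at most $\lambda_i$. Also $\|I-W_i\|_\infty\le2\delta$, so $\|W_i^{-1}\|_\infty\le1/(1-2\delta)$. Under (P), the column sums of $N_i$ are at most $\lambda_i$.

### B. Achievability Analysis

Assume (R) and fix $M\ge1$. Let $\mathcal U$ be the set of classes whose column in $\sum_wN_w$ has sum at most $M$.

Let $T_\theta(s)=s\,1[s>\theta]$ act entrywise. For $x\in\mathcal U$ and $\theta\in[1/K,1]$, iterate the following system from zero, where $1_x$ is the unit vector at $x$:

$$h_i=T_\theta(N_ig_i),\qquad g_i=1_x+\sum_{j\ne i}h_j.$$

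The iterates increase, and they are bounded by the corresponding sums over Smirnov words. Since $T_\theta$ is left-continuous, their limit solves the system. Set $\psi=1_x+\sum_jh_j$ and $r_i=N_ig_i-h_i$. Then

$$(I+N_i)g_i=\psi+r_i,\qquad0\le r_i\le\theta,\qquad1\le\sum_y\psi(y)\le M.\tag{5}$$

The vector $\psi$ is nonincreasing in $\theta$, and its nonzero entries are at least $\theta$.

**Lemma 1.** *Each $x\in\mathcal U$ has a threshold $\theta_x\in[1/K,1]$ for which*

$$\sum_y\psi(y)\ln\frac{\psi(y)}{\theta_x}\ge\Big(\frac{\ln K}{1+\ln M}-1\Big)\sum_y\psi(y).$$

Using these thresholds, collect the vectors $g_i,h_i,r_i,\psi$ as the columns of matrices $G_i,H_i,R_i,\Psi$, with columns indexed by $\mathcal U$.

**Lemma 2.** *There is $c\in[1-\Delta,1]^{\mathcal U}$ such that, entrywise, $G_ic\le1-\delta_i$, $R_ic\le\delta_i$ and $\Psi c\le1$. Moreover, $\Psi c\ge1-\delta$ on $\mathcal U$.*

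**Lemma 3.** *There is a consensus with at most $K$ symbols, computed from the estimates $\hat Y_i$, such that*

$$I(Z;Y)\ge(1-\delta)\frac{|\mathcal U|}{K}\cdot\frac{\ln K}{1+\ln M}-O(\ln\ln K).$$

*The implied constant depends only on $M$ and the $\delta_i$.*

These lemmas are proved in Appendices B–D.

### C. Converse Analysis

**Lemma 4.** *Let $\varepsilon>0$ be sufficiently small in terms of $V$, and put $d=\lceil\varepsilon^{-2}\rceil$ and $\beta=(\varepsilon/120)^4$. For every $n$ there are $n\times n$ matrices $B_1,\dots,B_V$, each an average of $d$ permutation matrices, such that*

$$\sum_{y\in T}\Big(\sum_i(B_iv_i)(y)-\max_i(B_iv_i)(y)\Big)\le\varepsilon\sum_i\|v_i\|_1$$

*for all $v_i\ge0$ and all $T$ with $|T|\le\beta n$.*

We now build the noise. Fix $m\ge2$ and a series $S(s)=\sum_\ell\kappa_\ell s^\ell$ with $\kappa_0=1$, $\kappa_\ell\ge0$ and $1<M:=S(1)<\infty$. Choose $0=s_0<\dots<s_{m-1}=1$ so that $S_t:=S(s_t)=M^{t/(m-1)}$, and put $S_{-1}=0$. Define

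$$\rho_m=\frac1{1+(m-1)(1-M^{-1/(m-1)})},\qquad b_k=\rho_m\Big(1-\frac{S_{k-2}}{S_{k-1}}\Big),\quad k\in[m].$$

Then $\sum_kb_k=1$, and $\rho_m\to1/(1+\ln M)$ as $m\to\infty$.

Let $\mathcal Y_n=\prod_{k=1}^m[n_k]$ with $n_k=\lceil n^{b_k}\rceil$, so that $\ln|\mathcal Y_n|\sim\ln n$. Let $P_t$ average over the first $t$ coordinates, with $P_0=I$. Apply Lemma 4 with $\varepsilon=1/\ln n$ in each coordinate $k$ to obtain matrices $B_{i,k}$. Set

$$B_i=\bigotimes_{k=1}^mB_{i,k},\qquad P=\sum_{t=1}^{m-1}(s_t-s_{t-1})P_t.$$

These matrices are doubly stochastic, and $B_i$ commutes with every $P_t$.

The *profile* of $u\ge0$ at a point $y$ of its support is $\xi^u(y)\in[0,1]^m$, where

$$\xi^u_k(y)=\frac1{\ln n_k}\ln^+\frac{P_{k-1}u(y)}{P_ku(y)}.$$

It records how concentrated each block is given the later blocks. Let $\mu_u$ be the image of the measure $u(y)/|\mathcal Y_n|$ under $\xi^u$.

We consider sequences $u$, indexed by $n\to\infty$, with bounded averages. We pass to subsequences so that the finitely many measures needed converge weakly. Write $[u]$ for the limit of $\mu_u$ **with its mass at the origin removed**. Telescoping $\ln(u/\langle u\rangle)$ gives

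$$\limsup\frac{\operatorname{Ent}(u)}{\ln n}\le\int b\cdot\xi\;d[u].\tag{6}$$

Let $\zeta_t$ act on measures by setting the first $t$ coordinates to zero and discarding mass sent to the origin. Put $\mathcal P=\sum_{t=1}^{m-1}(s_t-s_{t-1})\zeta_t$.

**Lemma 5.** *For nonnegative sequences with bounded averages:*

*(a) $[u+v]=[u]+[v]$. Hence $[\cdot]$ is monotone, and $\langle|u-v|\rangle\to0$ implies $[u]=[v]$.*

*(b) $[B_iPu]=\mathcal P[u]$.*

*(c) If $J\subseteq[V]$ and $\langle(B_iv_i-f)_+\rangle\to0$ for all $i\in J$, then $\sum_{i\in J}[B_iv_i]\le[f]$.*

**Lemma 6.** *Let $\sigma$ be a finite nonnegative measure on $[0,1]^m\setminus\{0\}$, and let $F=\sum_\ell\kappa_\ell\mathcal P^\ell\sigma$ have total mass $|F|$. Then $\int b\cdot\xi\,dF\le\rho_m|F|$.*

These lemmas are proved in Appendices E–G.

## Appendix B: Proof of Lemma 1

Let $L=\ln K$. For $t\in[0,L]$, write $\psi_t$ for the vector at threshold $e^{-t}$. Put $a(t)=\sum_y\psi_t(y)$ and $A(t)=\int_0^ta$. For $s\le t$ we have $\psi_s\le\psi_t\,1[\psi_t\ge e^{-s}]$. Summing over $y$ and integrating over $s$ gives

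$$A(t)\le\sum_y\psi_t(y)\ln\big(e^t\psi_t(y)\big).$$

Let $R=\sup_tA(t)/a(t)$. Since $a$ is nondecreasing, $0<R\le L$. We have $A(R)\ge R$, and $A'\ge A/R$ almost everywhere. Therefore

$$RM\ge Ra(L)\ge A(L)\ge Re^{(L-R)/R}.$$

Thus $R\ge L/(1+\ln M)$. Choose $t$ with $A(t)/a(t)\ge R-1$. ∎

## Appendix C: Proof of Lemma 2

By Brouwer's theorem, some $c\in[1-\Delta,1]^{\mathcal U}$ satisfies

$$c(y)=\min_i\Big[1-\delta_i-\sum_{j\ne i}\min\{\delta_j,(H_jc)(y)\}\Big],\qquad y\in\mathcal U.\tag{7}$$

Extend $c$ by zero, so that $G_ic=c+\sum_{j\ne i}H_jc$. Outside $\mathcal U$, (7) holds with "$\le$" because $\Delta<1$.

Let $s=\max_{j,y}(H_jc)(y)/\delta_j$. If $s>1$, then (7) gives

$$G_ic\le1-\delta_i+(s-1)(\Delta-\delta_i)<s(1-\delta_i).$$

Hence $H_ic\le N_iG_ic<s\delta_i$ for every $i$, contradicting the definition of $s$.

So $s\le1$, and the inner minima in (7) equal $(H_jc)(y)$. It follows that $G_ic\le1-\delta_i$ and $(H_i+R_i)c=N_iG_ic\le\delta_i$. Thus $\Psi c=G_ic+H_ic\le1$. At $y\in\mathcal U$, the minimizing $i$ in (7) gives $(\Psi c)(y)\ge(G_ic)(y)=1-\delta_i$. ∎

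## Appendix D: Proof of Lemma 3

We may assume that $K$ is large.

*The code.* Let $\Lambda=6\ln^3K$ and $\pi_x=\min\{1,\Lambda\theta_x\}$. Independently for $x\in\mathcal U$, let $U_x=c_x/\pi_x$ with probability $\pi_x$, and $U_x=0$ otherwise. Call $U$ *good* if $\|R_i(U-c)\|_\infty\le1/\ln K$ for all $i$.

Each entry of $R_i(U-c)$ is a sum of independent centered terms. Terms with $\pi_x=1$ vanish. By (5) and Lemma 2, the others are bounded by $1/\Lambda$ and have total variance at most $1/\Lambda$. Bernstein's inequality and a union bound give

$$P(U\text{ is not good})\le2VK\exp\Big(-\frac{\Lambda}{3\ln^2K}\Big)=\frac{2V}K.$$

*Exact agreement.* Put $\eta=1/((1-2\delta)\ln K)$ and

$$e_i(U)=D_i^{-1}G_iU+\big(\mathbf 1-D_i^{-1}G_ic\big)+\big(\eta\mathbf 1-W_i^{-1}R_i(U-c)\big).$$

The first two terms are nonnegative, and their sum has expectation $\mathbf 1$. For good $U$, the third term has entries in $[0,2\eta]$. Since $W_iD_i^{-1}G_i=\Psi+R_i$,

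$$W_ie_i(U)=\Psi U+(1+\eta)\mathbf 1-\Psi c=:f(U),$$

which does not depend on $i$.

On seeing $\hat Y_i=x$, encoder $i$ outputs each good value $u$ with probability $P(U=u)\,e_i(u)(x)/(1+2\eta)$. These probabilities sum to at most one, and the remainder goes to an erasure symbol. Constraint (1) holds for each good $u$, and by subtraction for the erasure. By (3),

$$I(Z;Y)\ge\frac{E[1_{\rm good}\operatorname{Ent}(f)]}{1+2\eta}.\tag{8}$$

*Relevance.* We have $E\langle f\rangle=1+\eta$. The columns of $\Psi$ sum to at most $M$ and $\pi_x\ge1/K$, so $\operatorname{Var}\langle f\rangle\le M^2$. By (3) and Cauchy–Schwarz, removing $1_{\rm good}$ changes (8) by $o(1)$. Also,

$$E\operatorname{Ent}(f)\ge E\langle f\ln^+f\rangle-1-E\langle f\rangle^2=E\langle f\ln^+f\rangle-O(1).$$

Since $f\ge\Psi U$ and $s\ln^+s$ is nondecreasing and superadditive, Lemma 1 gives

$$\begin{aligned}E\langle f\ln^+f\rangle&\ge\frac1K\sum_{x,y}c_x\Psi(y,x)\ln\frac{c_x\Psi(y,x)}{\pi_x}\\&\ge\langle\Psi c\rangle\Big(\frac{\ln K}{1+\ln M}-1-\ln\frac{\Lambda}{1-\Delta}\Big).\end{aligned}$$

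By Lemma 2, $(1-\delta)|\mathcal U|/K\le\langle\Psi c\rangle\le1$. As $\eta\ln K=O(1)$, the stated bound follows.

*Cardinality.* Rescale the nonzero columns $q(z|\cdot)$ by nonnegative factors, keeping their sum equal to $\mathbf 1$. Maximizing (3) over these factors is a linear program with $K$ equality constraints, so some optimum uses at most $K$ columns. The correspondingly rescaled encoder columns sum to $W_i^{-1}\mathbf 1=\mathbf 1$, so they are still encoders. ∎

## Appendix E: Proof of Lemma 4

Take $\varepsilon$ so small that $\varepsilon d\ge4$ and $(3Vd)^{1/(\varepsilon d)}\le2$. Choose $Vd$ independent uniform permutations, $d$ for each view. Join $(i,x)\in[V]\times[n]$ to its $d$ images in $[n]$, and let $dB_i(y,x)$ count the edges from $(i,x)$ to $y$. Write $e(A,T)$ for the number of edges from $A$ to $T$. We claim that, with positive probability,

$$e(A,T)\le|T|+\varepsilon d|A|\qquad\text{for all }A\text{ and all }|T|\le\beta n.\tag{9}$$

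Given a violation, delete from $T$ the vertices receiving at most one edge from $A$. The violation persists. With $a=|A|$, $t=|T|$ and $\ell=e(A,T)$, we then have $2\le2t\le\ell\le da$ and $a\le\ell/(\varepsilon d)$. The probability of a violation with these parameters is at most

$$\binom{Vn}a\binom nt\binom{da}\ell\Big(\frac tn\Big)^\ell\le\Big(\frac{3Vdn}t\Big)^{\frac\ell{\varepsilon d}}\Big(\frac{3n}t\Big)^{\frac\ell2}\Big(\frac{3t}{\varepsilon n}\Big)^\ell\le\Big(\frac{12\beta^{1/4}}\varepsilon\Big)^\ell=10^{-\ell}.$$

Since $a,t\le\ell$ and $\sum_{\ell\ge2}\ell^210^{-\ell}<1$, the claim follows.

Give each edge leaving $(i,x)$ the weight $v_i(x)/d$. The summand at $y$ in the lemma is at most the total weight entering $y$ minus its heaviest edge. With $A_s=\{(i,x):v_i(x)>s\}$, this difference equals

$$\frac1d\int_0^\infty\big(e(A_s,\{y\})-1\big)_+\,ds.$$

Sum over $y\in T$, and apply (9) to $A_s$ and its neighbors in $T$. The total is at most $\varepsilon\int_0^\infty|A_s|\,ds=\varepsilon\sum_i\|v_i\|_1$. ∎

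## Appendix F: Proof of Lemma 5

To identify weak limits, it suffices to test against Lipschitz functions.

(a) Put $w=u+v$. For each $t$, the function $\ln(P_tw/P_tu)$ is nonnegative, and

$$\Big\langle u\ln\frac{P_tw}{P_tu}\Big\rangle=\Big\langle P_tu\,\ln\frac{P_tw}{P_tu}\Big\rangle\le\langle w\rangle.$$

Thus $\langle u\,|\xi_k^u-\xi_k^w|\rangle\le2\langle w\rangle/\ln n_k\to0$. The same holds for $v$, which proves additivity and hence monotonicity. For the last assertion, compare $u$ and $v$ with $\min(u,v)$.

(b) The identity $[P_tu]=\zeta_t[u]$ follows from the definition of the profile. By (a) and homogeneity, it remains to show $[B_iu]=[u]$.

Give $(x,y)$ the weight $u(x)B_i(y,x)/|\mathcal Y_n|$. This couples the measures associated with $u$ and $B_iu$. On its support, define

$$\omega_t=\ln\frac{(P_tB_iu)(y)}{(P_tu)(x)}.$$

Nonzero entries of $B_i$ are at least $d^{-m}$ and $P_tB_i=B_iP_t$, so $\omega_t\ge-m\ln d$. The integral of $\omega_t$ is $\operatorname{Ent}(B_iP_tu)-\operatorname{Ent}(P_tu)$, which is nonpositive by Jensen's inequality. Hence

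$$\int|\omega_t|\le2m\langle u\rangle\ln d=o(\ln n).$$

The coupled profiles therefore differ by $o(1)$ in $L^1$.

(c) Put $h_i=B_iv_i$, $h^*=\max_{i\in J}h_i$ and $r=\sum_{i\in J}h_i-h^*$. By (a), $[h^*]\le[f]$, so it suffices to prove $[r]=0$.

Fix $k$ and $\alpha>0$, and let $T=\{P_{k-1}r>n_k^\alpha P_kr\}$. Consider a line on which only coordinate $k$ varies. There $P_kr$ is the average of $P_{k-1}r$. So $T$ occupies a fraction at most $n_k^{-\alpha}$ of the line, which is at most $\beta$ for large $n$.

On this line, $h_i$ is $B_{i,k}$ applied to a nonnegative vector with the same sum. Applying Lemma 4 to every line gives

$$\mu_r\{\xi_k>\alpha\}=\langle r1_T\rangle\le\varepsilon\sum_{i\in J}\langle h_i\rangle\to0.$$

The sets $\{\xi_k>\alpha\}$ are open, so they have limiting measure zero. Countably many of them cover all nonzero profiles. ∎

## Appendix G: Proof of Lemma 6

Since $\zeta_t\zeta_{t'}=\zeta_{\max(t,t')}$, we have $\mathcal P^\ell=\sum_{t\ge1}(s_t^\ell-s_{t-1}^\ell)\zeta_t$ for $\ell\ge1$. Therefore

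$$F=\sum_{t=0}^{m-1}(S_t-S_{t-1})\,\zeta_t\sigma.$$

By linearity, take $\sigma$ to be a unit mass at a profile $\xi$ whose last nonzero coordinate is $r$. Coordinate $k$ survives $\zeta_t$ exactly when $t<k$. Thus $|F|=S_{r-1}$, and the integral equals

$$\sum_{k\le r}b_k\xi_kS_{k-1}\le\rho_m\sum_{k\le r}(S_{k-1}-S_{k-2})=\rho_mS_{r-1}.\qquad∎$$

## Appendix H: Proof of Theorems 1 and 2

### A. Lower Bounds

Under (P), equation (4) shows that $\mathcal U=[K]$ for $M=1/(1-\Delta)$. Lemma 3 then gives the lower bound of Theorem 1.

Under (R) alone, the entries of $\sum_wN_w$ total at most $K/(1-\Delta)$. Take $M=1/(\rho(1-\Delta))$. Markov's inequality gives $|\mathcal U|\ge(1-\rho)K$, while $1+\ln M=1/\rho+\ln(1/\rho)$. Lemma 3 gives the lower bound of Theorem 2.

### B. Reduction of the Upper Bounds

The examples below have $X^{(i)}=\hat Y_i$. Suppose the channel induced by each encoder is within total variation $\tau\to0$ of $q$, averaged over $Y$. Let $Z$ be generated by $q$.

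For an output $z$ of positive probability, put $f=q(z|\cdot)/P(Z=z)$ and $e_i=p_i(z|\cdot)/P(Z=z)$. The discrepancy $\sum_i\langle|W_ie_i-f|\rangle$ has mean at most $2V\tau$ over $Z$. By Markov's inequality and (3), some output satisfies

$$\langle f\rangle=1,\qquad\langle|W_ie_i-f|\rangle\to0\ \ \forall i,\qquad\operatorname{Ent}(f)\ge I(Z;Y)-o(\ln K).\tag{10}$$

It suffices to bound $\operatorname{Ent}(f)/\ln K$ along subsequences on which the profile measures converge.

### C. Upper Bound of Theorem 1

Use the construction of Appendix A-C with $S(s)=\sum_w\lambda_ws^{|w|}$, so that $M=1/(1-\Delta)$. On $\mathcal Y_n$, set

$$W_i=(1-\delta_i)I+\delta_iB_iP.$$

These channels are doubly stochastic with diagonal at least $1-\delta_i$, so they satisfy (R) and (P).

Put $g_i=(1-\delta_i)e_i$. These vectors have bounded averages. By (10) and Lemma 5,

$$[f]=[g_i]+\lambda_i\mathcal P[g_i],\qquad\sigma:=[f]-\sum_i\lambda_i\mathcal P[g_i]\ge0.$$

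Consequently $[g_i]=\sigma+\sum_{j\ne i}\lambda_j\mathcal P[g_j]$. Substitute this repeatedly into $[f]=\sigma+\sum_i\lambda_i\mathcal P[g_i]$. After $\ell$ steps the remainder has mass at most $\sum_{|w|=\ell+1}\lambda_w$, which tends to zero by (4). Hence

$$[f]=\sum_w\lambda_w\mathcal P^{|w|}\sigma.$$

Since $[f]$ has mass at most one, (6) and Lemma 6 give $\phi_{PR}\le\rho_m$. Letting $m\to\infty$ gives $\phi_{PR}\le\rho(\Delta)$.

If $\Delta\ge1$, apply this bound to smaller errors whose sum tends to one from below. This gives $\phi_{PR}=0$, and the lower bound is trivial.

### D. Upper Bound of Theorem 2

Write $\lambda=\delta/(1-\delta)$. Use $S(s)=1/(1-(V-1)\lambda s)$, so that $M=(1-\delta)/(1-\Delta)$. The classes are pairs $(j,y)\in[V]\times\mathcal Y_n$, and we call $j$ the type.

View $i$ reports the class unchanged with probability $1-\delta$. Otherwise it reports $(i,y')$, where $y'$ is uniform if $j=i$ and is drawn from row $y$ of $B_iP$ if $j\ne i$. Condition (R) holds.

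Let $f_j$ be the restriction of $f$ to type $j$, and let $v_i$ be the restriction of $e_i$ to type $i$. On type $i$ we have $W_ie_i=(1-\delta)v_i+\delta\langle v_i\rangle$. Constants have zero profile, so (10) gives

$$\langle v_i\rangle-\langle f_i\rangle\to0,\qquad[f_i]=(1-\delta)[v_i].$$

Thus $F=\frac1V\sum_j[f_j]$ has mass at most $1-\delta$.

On type $j\ne i$ we have $W_ie_i\ge\delta B_iPv_i$. Lemma 5 therefore gives

$$[f_j]\ge\lambda\sum_{i\ne j}\mathcal P[f_i].$$

Averaging over $j$ shows that $\sigma:=F-(V-1)\lambda\mathcal PF\ge0$. Since $(V-1)\lambda<1$, we obtain $F=\sum_\ell((V-1)\lambda)^\ell\mathcal P^\ell\sigma$.

Finally, $\operatorname{Ent}(f)\le\frac1V\sum_j\operatorname{Ent}(f_j)+\ln V$. By (6) and Lemma 6, $\phi_R\le(1-\delta)\rho_m$. Letting $m\to\infty$ proves the upper bound. As $\Delta\uparrow1$, both bounds of Theorem 2 are asymptotic to $(1-1/V)/\ln\frac1{1-\Delta}$. ∎

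## Appendix I: Proof of Corollary 1

Data processing gives $I(Z;X^{(i)})\ge I(Z;Y)$, so $-\bar{\mathcal L}\le(1-\Gamma)I_c$. The upper bound follows from Theorem 1.

For the lower bound, a constant $Z$ suffices unless $\Gamma<1-\delta$ and $\Delta<1$. In that case use the consensus of Lemma 3. For view $i$, define a bit $C$ as follows. If $Y=\hat Y_i=x$, let $C=1$ with probability $(1-\delta)/P(Y=x\mid\hat Y_i=x)$, which is at most one by (P). In all other cases let $C=0$.

Then $P(C=1)=1-\delta$, and $C$ is independent of $(\hat Y_i,Z)$. Therefore

$$I(Z;Y)+\ln2\ge I(Z;Y\mid C)\ge(1-\delta)I(Z;\hat Y_i)\ge(1-\delta)I(Z;X^{(i)}).$$

Substituting in (2) gives $-\bar{\mathcal L}\ge\big(1-\frac\Gamma{1-\delta}\big)I(Z;Y)-O(1)$. The relevance bound of Theorem 1 completes the proof. ∎
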